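# Vanishing Budget Noise Can Remove the Critical Budget in a Stackelberg Mean Field Game of Epidemic Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Dayanıklı introduced a Stackelberg mean field game in which a government manages an epidemic under a soft budget constraint. Their well-posedness theory covers short horizons, and they left budget noise open. We solve the noisy problem to leading order on a long horizon $T$. We assume permanent immunity, no recommended restrictions, an infection cost of order $T$, and a vaccination capacity and initial prevalence of order $1/T$. The transmission rate $\beta$ grows faster than $\log T$ and at most polynomially. For an explicit range of infection costs, the deterministic model has an explicit critical budget. Above it the government's optimal cost tends to zero, and below it the cost stays bounded away from zero. With arbitrarily small, publicly observed budget noise, the optimal cost for every positive subcritical budget is instead $(\Gamma+o(1))/\sqrt T$, and we compute $\Gamma$. The Stackelberg value is therefore discontinuous at zero noise, by a factor of order $\sqrt T$. These statements let the government select among the agents' equilibria. If $\beta\gg\sqrt T$, the same constant is attained against the worst equilibrium. The policies that attain it vaccinate at full capacity and use the budget shocks to run a lottery on extending the campaign.

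## I. Introduction

A government that cannot pay for a large vaccination campaign depends on voluntary caution. People stay cautious only if they expect the effort to spare them an infection. A small budget thus buys few doses and also removes the reason to wait for one. We ask how large the budget must be to prevent a surge, and what a government can do when it has less.

Equilibrium models of social distancing were developed in [2], [3], and a regulator's optimal incentives were studied in [4], [5]. Liu and Dayanıklı [1] gave the regulator a budget process, penalized its terminal deficit, and let her choose both distancing guidelines and vaccination. They derived necessary conditions for optimality and proved that the resulting system is uniquely solvable on short horizons. Their long-horizon evidence is numerical, and they list a noisy budget among their open directions.

In ordinary optimal control, a small additive noise changes the value only slightly. Here the agents look ahead, so a policy that depends on future shocks affects their behavior today. We show that this can change the order of magnitude of the government's cost.

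We work in the long-horizon, high-transmission regime of Assumption II.4, and suppose that the largest feasible campaign is worth waiting for. There are three contributions.

1. We find the critical budget $b_*$ of the deterministic model.
2. For every budget in $(0,b_*)$ and arbitrarily small positive noise, we determine the optimal cost to leading order, including the constant. The lower bound covers all policies and all equilibria.
3. We construct asymptotically optimal policies together with exact equilibria. If $\beta\gg\sqrt T$, all equilibria of these policies obey the same cost bound.

No uniqueness of the agents' equilibrium is assumed.

Several ingredients have precedents. Lotteries are known to help in nonconvex incentive problems [6], and [7] gives a recursive treatment under forward-looking constraints. Our policy is closest in spirit to that of Ely and Szydlowski [8], whose principal keeps one agent working through gradual disclosure. Randomized leaders of mean field games appear in [9], where the leader has private information. Our upper bound steers the agents' continuation value as in [10], and our lower bound uses a monotone multiplier in the spirit of [11]. In epidemics, [12] studies distancing under an exogenous random vaccination date, and [13] finds that anticipated public protection can increase private distancing. To our knowledge, the critical budget, the unbounded jump at zero noise and the exact asymptotic value are new.

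Section II states the model. Section III gives the results and the lower bounds. Section IV constructs the policy, and Section V concludes. Three technical proofs are in the appendices.

## II. Model Formulation

We use the model of [1] with permanent immunity, and measure time so that the recovery rate is $1$. The budget is perturbed by $\sigma W$, where $W$ is a Brownian motion.

For $\sigma>0$, the public filtration is the augmented filtration of $W$, which can be recovered from the balance and past spending. For $\sigma=0$ the filtration is trivial, as in [1]. All controls are progressively measurable, and $\mathbb E_t$ denotes conditional expectation.

### A. Minor Agent's Game

The principal commits to a policy $\theta=(\lambda^{\mathsf S},\lambda^{\mathsf I},\lambda^{\mathsf R},v)$ with values in $[0,1]^3\times[0,V]$. An agent chooses socialization levels $(\alpha^{\mathsf S},\alpha^{\mathsf I},\alpha^{\mathsf R})\in[0,1]^3$.

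Given the public information and a mean field $Z$, her health state $X$ jumps from $\mathsf S$ to $\mathsf I$ at rate $\beta\alpha^{\mathsf S}Z$, from $\mathsf S$ to $\mathsf R$ at rate $v$, and from $\mathsf I$ to $\mathsf R$ at rate $1$. She minimizes
$$
\mathbb E\int_0^T\Big[(\lambda_t^{X_t}-\alpha_t^{X_t})^2+c_{\mathsf I}\mathbf 1_{\{X_t=\mathsf I\}}\Big]dt. \tag{1}
$$
Let $p_t$ be the conditional law of $X_t$, and write $S=p^{\mathsf S}$ and $I=p^{\mathsf I}$. We assume $S_0,I_0>0$.

**Definition II.1.** A control is a *mean field Nash equilibrium* (MFNE) if it minimizes (1) against the field $Z=\alpha^{\mathsf I}I$ that it generates.

Set
$$
w_t=c_{\mathsf I}\big(1-e^{-(T-t)}\big),\qquad n_t=e^{-\int_0^t v_s\,ds},\qquad Y_t=S_t/n_t .
$$
Thus $w$ is the value of an infected agent. The factors $n$ and $Y$ record the depletion of susceptibles by vaccination and by infection.

**Proposition II.2.** *A control is an MFNE if and only if, almost everywhere, $\alpha^{\mathsf I}=\lambda^{\mathsf I}$, $\alpha^{\mathsf R}=\lambda^{\mathsf R}$ and $\alpha^{\mathsf S}=\alpha$, where for some bounded process $u$,*
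$$
\dot S=-\beta\alpha\lambda^{\mathsf I}IS-vS,\qquad \dot I=\beta\alpha\lambda^{\mathsf I}IS-I, \tag{2}
$$
$$
D=w-u,\quad k=\beta\lambda^{\mathsf I}ID_+,\quad \alpha=(\lambda^{\mathsf S}-k/2)_+,\quad h=(\lambda^{\mathsf S})^2-\alpha^2, \tag{3}
$$
$$
n_tu_t=\mathbb E_t\int_t^T n_sh_s\,ds. \tag{4}
$$
*In that case $0\le u_t\le\min\{w_t,T-t\}$. A deterministic policy has a deterministic MFNE from every initial time and state.*

*Proof.* Fix $Z$ and put $k=\beta ZD_+$. Then (4) is a Lipschitz backward equation, so it has a unique bounded solution. Since $0\le h\le1$, we have $0\le u_t\le T-t$. Since $h\le k$, we can write $h=\varrho D$ with $0\le\varrho\le\beta$. Hence
$$
D_t=\mathbb E_t\int_t^Te^{-\int_t^s(v+\varrho)}(v_sw_s-\dot w_s)\,ds\ge0 .
$$
The function $a\mapsto(\lambda^{\mathsf S}-a)^2+a\beta ZD$ on $[0,1]$ therefore has minimum $h$, attained only at $\alpha$.

Apply the product rule to $p^{\mathsf S}u+p^{\mathsf I}w$ under an arbitrary control. Its cost equals $S_0u_0+I_0w_0$ plus the expected integral of the excess of each state's Hamiltonian over its minimum, weighted by $p$. All three weights are positive for $t>0$. This gives the characterization.

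For a deterministic policy, solve (2), (3) and $(nu)'=-nh$ forward in time. The initial value $u=0$ gives $u_T\le0$, and the initial value $u=T$ gives $u_T\ge0$. Some intermediate value gives $u_T=0$. ∎

The quantity $D$ is what a susceptible agent loses by becoming infected. We will repeatedly use two consequences of (2):
$$
-n\dot Y=\dot I+I\ge0,\qquad \int_0^TI\,dt\le1, \tag{5}
$$
$$
\beta\underline s\int_{t'}^t\alpha\lambda^{\mathsf I}\le t-t'+\log(1/I_{t'})\quad\text{if }S\ge\underline s\text{ on }[t',t]. \tag{6}
$$
The second follows by integrating $(\log I)'$ and using $I\le1$.

### B. Stackelberg Mean Field Game with a Noisy Budget

The budget starts from $B_0=b_0$ and satisfies
$$
dB_t=-\Big[\sum_e m^e(1-\lambda_t^e)p_t^e+m^vv_tS_t\Big]dt+\sigma\,dW_t .
$$
The principal's cost is
$$
J=\mathbb E\Big[\int_0^T\Big(K^pI_t^2+\sum_e\tfrac{K^e}2(\lambda^e_t-\bar\lambda^e)^2+\tfrac{K^v}2(v_t-\bar v)^2\Big)dt+K^b(\min\{0,B_T\})^2\Big].
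$$
For $\sigma=0$, these are the budget and cost of [1].

**Definition II.3.** The *optimistic value* $\mathcal V_\sigma^-$ is the infimum of $J$ over policies and their MFNEs. The *pessimistic value* $\mathcal V^+_\sigma$ is the infimum, over policies that have an MFNE, of the supremum of $J$ over their MFNEs.

Clearly $\mathcal V^-_\sigma\le\mathcal V^+_\sigma$. Lower bounds on $\mathcal V_0^-$ also apply when only policies with a unique MFNE are admitted, as in [1].

### C. The Long-Horizon Regime

**Assumption II.4.** The weights $K^p,K^e,K^v,K^b$, the prices $m^e,m^v$ and the budget $b_0$ are fixed positive numbers. For fixed $\nu,A>0$ and $0<c<\min\{1,1/\nu\}$, we let $T\to\infty$ with
$$
c_{\mathsf I}=cT,\quad V=\nu/T,\quad \bar v\in[0,V],\quad\bar\lambda^e=1,\quad I_0=1-S_0=1/T,
$$
$$
\beta/\log T\to\infty,\qquad\beta\le T^A,\qquad 0\le\sigma\le1/T .
$$

Full isolation costs an unregulated agent $1$ per unit time. Thus $c<1$ says that infection is preferable to isolating for the whole horizon. The positive constant
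$$
\mu=1-c\nu
$$
is the flow cost of isolating, net of the chance of being vaccinated meanwhile at full capacity.

Below, $T$ is large. The constants $C$ and the terms $o(\cdot)$ may depend on auxiliary objects fixed before $T\to\infty$. They are uniform in $\sigma$, the policy, the equilibrium and the sample path.

Put $T_1=T-\sqrt T$ and $T_2=T-1/\beta$. On $[0,T_1]$ we have $w=cT-o(1)$ and $\dot w=o(1)$. Since $w_t\ge\frac{cT}2\min\{T-t,1\}$ and $u_t\le T-t$, every MFNE satisfies
$$
D\ge w/2\ge T/(C\beta)\ \text{ on }[T_1,T_2],\qquad I\le eI_{T_2}\ \text{ on }[T_2,T]. \tag{7}
$$
The last bound uses only $(\log I)'\le\beta$.

Let $J^0$ be the cost $J$ with the term $\sigma W_T$ deleted from $B_T$. The triangle inequality in $L^2$ gives
$$
\big|\sqrt J-\sqrt{J^0}\big|\le\sigma\sqrt{K^bT}\le\sqrt{K^b/T}. \tag{8}
$$
It is therefore enough to prove each result below for $J^0$. The noise matters only through the information it provides.

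## III. Main Theoretical Results

Let $\bar z=1-e^{-\nu}$. For $z\in[0,\bar z]$, the *campaign of coverage $z$* uses $v=V$ until $n=1-z$, and $v=0$ afterwards. An agent who isolates until she is vaccinated or the horizon ends then pays $TU(z)$, where
$$
U(z)=\int_0^1\max\{e^{-\nu s},1-z\}\,ds=\frac z\nu+(1-z)\Big(1+\frac{\log(1-z)}\nu\Big).
$$
The function $U$ decreases strictly from $1$ to $\bar z/\nu$. When $c>\bar z/\nu$, define
$$
z_*=U^{-1}(c),\qquad b_*=m^vz_*,\qquad y_*=b_0/b_* .
$$
So $b_*$ is the price of the smallest campaign worth waiting for. For example, $\nu=1$ and $c=0.8$ give $z_*\approx0.228$.

If a fraction $y$ of the population has escaped infection, a campaign of coverage $z$ incurs the deficit penalty
$$
P(y,z)=K^b(m^vyz-b_0)_+^2 .
$$
It gives each waiting agent a surplus $T(c-U(z))$. The least penalty per unit of normalized surplus is
$$
\kappa(y)=\inf_{z_*<z\le\bar z}\frac{P(y,z)}{c-U(z)} . \tag{9}
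$$

The function $\kappa$ is finite, nondecreasing and upper semicontinuous. It vanishes for $y\le y_*$, because $U'(z_*)<0$. For $y>y_*$ it is positive, and the infimum can locally be restricted to a compact subset of $(z_*,\bar z]$. Hence $\kappa$ is continuous.

**Theorem III.1.** *Let Assumption II.4 hold, with $c>\bar z/\nu$ and $0<b_0<b_*$. Define*
$$
\Gamma=2\sqrt{K^p(1-c\nu)}\int_{b_0/b_*}^1\sqrt{\kappa(y)}\,dy\ \in(0,\infty).
$$

*(i) Without noise, $0<\liminf_{T\to\infty}\mathcal V_0^-\le\limsup_{T\to\infty}\mathcal V_0^+<\infty$.*

*(ii) Uniformly in $\sigma\in(0,1/T]$, we have $\sqrt T\,\mathcal V_\sigma^-\to\Gamma$.*

*(iii) If also $\beta/\sqrt T\to\infty$, then $\sqrt T\,\mathcal V_\sigma^+\to\Gamma$, with the same uniformity.*

In particular, for each fixed large $T$, the value $\mathcal V_\sigma^-$ does not converge to $\mathcal V_0^-$ as $\sigma\downarrow0$. The two differ by a factor of order $\sqrt T$.

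The next result shows that the thresholds on $b_0$ and $c$ are sharp, and that $\log T$ is the right scale for $\beta$.

**Proposition III.2.** *Let Assumption II.4 hold.*

*(a) If $c>\bar z/\nu$ and $b_0>b_*$, then $\mathcal V^+_\sigma=O(1/T)$, with or without noise.*

*(b) If $c<\bar z/\nu$, then $\liminf\mathcal V_\sigma^->0$ for every $b_0$, with or without noise.*

*(c) If the conditions on $\beta$ are replaced by $1\le\beta\le\log T$, then $\mathcal V_0^+\to0$ for every $b_0$.*

The mechanism is as follows. Without costly guidelines, prevalence stays low only while susceptible agents almost fully isolate. Their stake $D$ must then grow in expectation at rate about $\mu$ or more, like a debt owed to them. A deterministic policy has to honor this debt with a campaign it cannot afford. A lottery honors it in expectation, by paying generously with small probability and otherwise canceling the increase. Holding prevalence at $I$ then costs $K^pI^2+\mu\kappa(Y)/T$ per unit time, while $Y$ falls at speed $I$. Minimizing over $I$ gives $\Gamma/\sqrt T$.

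All our lower bounds come from one inequality. Write
$$
\hat Y=Y_{T_1},\qquad\hat z=1-n_{T_1},\qquad\Lambda=\int_0^T\big[(1-\lambda^{\mathsf S})^2+(1-\lambda^{\mathsf I})^2\big]dt .
$$
The number of doses is $\int vnY\ge\hat Y\hat z$, so
$$
J^0\ge\mathbb E\Big[K^p\int_0^TI^2dt+\tfrac12\min\{K^{\mathsf S},K^{\mathsf I}\}\Lambda+P(\hat Y,\hat z)\Big]. \tag{10}
$$

**Lemma III.3.** *Fix $0<y_-<y_0<1$. Let $g$ be continuous, piecewise linear and nondecreasing on $[0,1]$, and zero on $[0,y_0]$. There are nondecreasing functions $f=f_T$, zero on $[0,y_-]$ and satisfying $g^2\le f\le g^2+o(1)$, with the following property. For each $\varepsilon>0$ and large $T$, every MFNE of every policy satisfies*
$$
(\mu-\varepsilon)\,\mathbb E\mathcal A\le T\,\mathbb E\big[f(\hat Y)\big(c-U(\hat z)+\varepsilon\big)\big]+C_\varepsilon\mathbb E\Lambda+o(1), \tag{11}
$$
*where $\mathcal A=\int_0^{T_1}\big(f(Y_t)-f(\hat Y)\big)n_t\,dt\ge0$.*

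The proof is in Appendix A.

*Proof of Theorem III.1(i) and Proposition III.2(b).* The policy $\lambda\equiv1$, $v\equiv0$ has $J^0\le K^p+O(1/T)$ by (5). This gives the upper bound in (i).

For the lower bounds, suppose that $J^0\to0$ along a sequence of horizons. Take $g=(y-y_0)_+$, with $y_*<y_-<y_0<1$ in case (i). We claim that for some $\varepsilon\in(0,\mu)$ and large $T$,
$$
f(\hat Y)\big(c-U(\hat z)+2\varepsilon\big)\le0 .
$$
In case (b) this holds because $U\ge\bar z/\nu>c$. In case (i) everything is deterministic, so (10) gives $\hat Y\hat z\le y_*z_*+o(1)$. If $f(\hat Y)>0$, then $\hat Y>y_-$, and $\hat z$ stays a fixed distance below $z_*$. The claim follows.

Now (11) gives $(\mu-\varepsilon)\mathbb E\mathcal A+\varepsilon T\,\mathbb Ef(\hat Y)\to0$. Since $f(Y_1)\le e^\nu\mathcal A+f(\hat Y)$, we obtain $\mathbb E\,g(Y_1)^2\to0$.

On the other hand, (5) gives $I_t\ge e^{-2-\nu}(Y_0-Y_1)$ for $t\in[1,2]$. Thus $J^0\to0$ forces $Y_1\to1$ in $L^2$. This contradicts $g(1)>0$. ∎

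*Proof of the lower bound in Theorem III.1(ii) and (iii).* Fix $\delta\in(0,1)$ and $y_*<y_-<y_0<y_+<1$. Choose $g$ as in Lemma III.3, positive on $(y_0,1]$, with $g^2\le(1-\delta)\kappa$.

**Step 1.** For small $\varepsilon$ and large $T$,
$$
f(y)\big(c-U(z)+2\varepsilon\big)\le P(y,z)\quad\text{on }[0,1]\times[0,\bar z]. \tag{12}
$$
It suffices to consider $y>y_-$ and $U(z)<c+2\varepsilon$. There $P\ge p_0>0$, with $p_0$ independent of small $\varepsilon$. By (9), $g(y)^2(c-U(z))\le(1-\delta)P(y,z)$. The rest of the left side of (12) is at most $C\varepsilon+o(1)\le\delta p_0$.

Combining (10), (11) and (12), and using $C_\varepsilon/T\to0$, we get
$$
J^0\ge\mathbb E\,\Xi-o(1/T),\qquad\Xi:=K^p\int_0^TI^2dt+\frac{\mu-\varepsilon}T\mathcal A+\varepsilon f(\hat Y).
$$

**Step 2.** We show that on every path
$$
\sqrt T\,\Xi\ge2\sqrt{K^p(\mu-\varepsilon)}\int_{y_+}^1g(y)\,dy-o(1). \tag{13}
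$$
The main term on the right is at most $\Gamma$, so we may assume $\Xi\le\Gamma/\sqrt T$.

Then $f(\hat Y)=o(1)$, so $Y$ reaches $y_+$ at some time $t_+\le T_1$. Also $\mathcal A=O(\sqrt T)$, which gives $t_+=O(\sqrt T)$. Hence $n=1-o(1)$ on $[0,t_+]$, and
$$
\mathcal A\ge(1-o(1))\int_0^{t_+}g(Y)^2dt .
$$
The arithmetic–geometric mean inequality yields
$$
\sqrt T\,\Xi\ge(2-o(1))\sqrt{K^p(\mu-\varepsilon)}\int_0^{t_+}g(Y)I\,dt .
$$
By (5), the last integral equals $-\int_0^{t_+} g(Y)n\,dY-\int_0^{t_+} g(Y)\,dI$. The first term is $\int_{y_+}^1g+o(1)$. Since $g(Y)$ is monotone, integration by parts bounds the second in absolute value by $2g(1)\sup_{[0,t_+]}I$. Finally, $\dot I\ge-I$ implies $\sup_{[0,T_1]}I^2\le C\int_0^T I^2=o(1)$. This proves (13).

**Step 3.** Let $T\to\infty$ and then $\varepsilon\to0$. Since $\kappa$ is continuous and nondecreasing, the remaining choices can bring $\int_{y_+}^1g$ arbitrarily close to $\int_{y_*}^1\sqrt\kappa$. Thus $\liminf\sqrt T\,\mathcal V_\sigma^-\ge\Gamma$. ∎

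The matching upper bounds are proved in Section IV.

*Proof of Proposition III.2(a) and (c).* Consider a campaign of coverage $z>z_*$. By (4), $u_t\le\bar u_t:=\int_t^Tn_s/n_t\,ds$. We have $\bar u_0=TU(z)<cT$, and $\dot{\bar u}=v\bar u-1<0$ whenever $\bar u\le cT$. Therefore
$$
D_t\ge T\big(c-U(z)-o(1)\big)\qquad(t\le T_1). \tag{14}
$$

For (a), take $\lambda\equiv1$ and $z\in(z_*,\bar z)$ with $m^vz\le b_0$. Spending is then at most $b_0$. Since $\alpha=0$ whenever $I\ge2/(\beta D)$, (7) and (14) give $I\le C/T$ throughout. Hence $J^0=O(1/T)$ in every MFNE.

For (c), take $\lambda\equiv1$ and $v\equiv0$. The bound (7) still holds, since it only needs $\beta\ge1$. We have $\dot D=\dot w+h\le\beta ID$, so (5) gives $D_t\ge e^{-\beta}D_{T_1}\ge e^{-\beta}T/C$ for $t\le T_1$. Hence $I\le Ce^\beta/(\beta T)\le C/\log T$ throughout. By (5), $\int I^2\to0$. ∎

## IV. An Asymptotically Optimal Policy

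We assume the hypotheses of Theorem III.1 and $\sigma>0$.

### A. The Target Curve

Fix $y_f\in(0,y_*)$ and a positive function $\varphi\in C^1([y_f,1])$. Let $y(s)$ solve $y'=-\varphi(y)$ with $y(0)=1$, up to the time $s_f$ at which it reaches $y_f$. Put
$$
i(s)=\varphi(y(s)),\qquad\tau=s_f\sqrt T,\qquad d_*=\frac{\sqrt T}\beta,\qquad d_t=\frac{2d_*}{i(t/\sqrt T)}\quad(t\le\tau).
$$
Note that $\dot d=O(1/\beta)$ and $(\log T)/\beta=o(d_*)$. The aim is to hold $D$ near $d$, which holds prevalence near $i/\sqrt T$.

The policy has $\lambda^{\mathsf I}=\lambda^{\mathsf R}=1$. It has $\lambda^{\mathsf S}=0$ on a deterministic set $\mathcal N\subset[0,\tau]$ of measure $1/(\beta T)$, and $\lambda^{\mathsf S}=1$ elsewhere.

For $\xi\in[0,\tau]$, consider the following conditions, each imposed outside $\mathcal N$.

- **(D1)** $D_t\ge(1-o(1))d_t$ for $t<\xi$.
- **(D2)** $D_t\ge(d_*+t-\xi)/C$ on $[\xi,T_1]$, and $D_t\ge T/(C\beta)$ on $[T_1,T_2]$.
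- **(D3)** $D_t\le(1+o(1))d_t$ for $t<\xi$.

**Lemma IV.1.** *Let a path solve (2) with these guidelines, any $v\in[0,V]$, and $\alpha=(\lambda^{\mathsf S}-\beta ID_+/2)_+$ for a measurable function $D$. Put $\underline s=e^{-\nu}y_f/2$.*

*(a) If (D1) and (D2) hold up to time $t$, then $Y_t\ge y_f-o(1)$, and so $S_t>\underline s$. If they hold throughout, then $\sqrt T\int_0^TI^2\le\int_0^{s_f}i^2+o(1)$.*

*(b) If (D1) and (D3) hold, then $Y_\xi=y(\xi/\sqrt T)+o(1)$.*

*(c) If $S\ge\underline s$ and $D\le CT$ up to time $t$, then for all $t'\le t$,*
$$
\log(1/I_{t'})\le C\log T,\qquad\int_{t'}^t\alpha\le C(t-t'+\log T)/\beta .
$$

The proof is in Appendix B.

### B. The Lottery and an Exact Equilibrium

Let $L=\lceil\beta\tau\rceil$, $t_l=l\tau/L$ and $\Delta=1/(L\beta T)$. Set
$$
\mathcal N=\bigcup_{l=1}^L(t_l-\Delta,t_l).
$$
Fix $\varepsilon>0$ and write $y^l=y(t_l/\sqrt T)$. By continuity of $\kappa$ and compactness, we can pick $z_l$ from a finite subset of $(z_*,\bar z]$, independent of $T$, so that
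$$
\frac{P(y^l,z_l)}{c-U(z_l)}\le\kappa(y^l)+\varepsilon,\qquad l=1,\dots,L. \tag{15}
$$

Draw $l$ is *won* if $W_{t_l}-W_{t_l-\Delta}$ exceeds its upper $\pi_l$-quantile. The draws are independent. The principal vaccinates at rate $V$ from time $0$, and the draws decide only when she stops.

- If the first win is at draw $l$, the coverage is $z_l$. We then set $\xi=t_l$.
- If no draw is won, the coverage is $z_0$. We then set $\xi=\tau$.

All these campaigns will end after $\tau$, so the policy is adapted. The brief lockdowns on $\mathcal N$ keep agents from reacting to a draw while it is being revealed.

**Proposition IV.2.** *There are $z_0=z_*+o(1)$ and probabilities*
$$
0\le\pi_l\le\frac{(\mu+o(1))(t_l-t_{l-1})}{T(c-U(z_l))} \tag{16}
$$
*for which this policy has an MFNE satisfying (D1)–(D3) on every path.*

*Proof.* **Step 1: the path without a win.** Take any coverage $z\in[z_*/2,\bar z]$. Starting from $D_0=d_0$, solve (2), (3) and
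$$
\dot D=\dot w+h-v(w-D) \tag{17}
$$
forward in time. At each $t_l$, replace the left limit $D_l^-$ by $D_{t_l}=\min\{D_l^-,d_{t_l}\}$. On $[0,\tau]$ this path does not depend on $z$.

By (17), $|D|\le CT$, and $|\dot D|\le C$ on $[0,T_1]$. The dates are at most $1/\beta$ apart, so $D\le d+C/\beta$ on $[0,\tau]$. This gives (D3).

For the lower bounds, work on $[0,T_1]$ for as long as $S\ge\underline s$ and $D\ge0$. There
$$
\dot D\ge\mu-o(1)-\alpha-\mathbf 1_{\mathcal N}.
$$
By Lemma IV.1(c), on any interval $(t',t]$ without a jump,
$$
D_t-D_{t'}\ge\tfrac\mu2(t-t')-C(\log T)/\beta .
$$
For $t\le\tau$, apply this from the last date $t_l\le t$ at which $D_{t_l}=d_{t_l}$. Since $\dot d=o(1)$, we get
$$
d_t-C(\log T)/\beta\le D_t\le d_t+C/\beta . \tag{18}
$$
Applying it from $t'=\tau$ gives $D_t\ge(d_*+t-\tau)/C$ for $t\ge\tau$. So $D$ stays positive, and $S>\underline s$ by Lemma IV.1(a). These bounds therefore hold on all of $[0,T_1]$.

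**Step 2: the terminal condition.** For $u=w-D$, equation (17) reads $(nu)'=-nh$. On $[\tau,T]$ we have $0\le1-h\le\alpha$, and $\int_\tau^T\alpha=o(T)$ by Lemma IV.1(c). Hence, uniformly in $z$,
$$
n_Tu_T=n_\tau u_\tau-\int_\tau^Tnh\,dt=T\big(c-U(z)+o(1)\big).
$$
The left side is continuous in $z$, so it vanishes at some $z_0=z_*+o(1)$. With this choice $u_t\le T-t$ on $[\tau,T]$. Then (7) holds, which completes (D2).

**Step 3: the paths with a win.** From the state reached at $t_l$, choose a deterministic MFNE on $[t_l,T]$ for the campaign $z_l$, using Proposition II.2. It satisfies (7) and (14), and hence (D2). Let $D_l^+$ be its initial value of $D$, and set
$$
\pi_l=\frac{D_l^--D_{t_l}}{D_l^+-D_{t_l}},
$$
where $D_{t_l}$ is taken on the path of Step 1.

On that path, $\dot D\le\mu+o(1)$ on $[0,\tau]$ and $D_{t_{l-1}}\le d_{t_{l-1}}$. So the numerator, which equals $(D_l^--d_{t_l})_+$, is at most $(\mu+o(1))(t_l-t_{l-1})$. Together with (14), this gives (16).

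**Step 4: verification.** The process $n_tu_t+\int_0^tnh$ is constant between draws. By the choice of $\pi_l$, each jump has mean zero given the earlier draws. Also $u_T=0$ on every path.

At a time outside $\mathcal N$, the remaining draws are independent of the public information. Thus (4) holds outside $\mathcal N$. On $\mathcal N$, redefine $u$ by (4). This changes nothing else, because $\lambda^{\mathsf S}=0$ gives $\alpha=h=0$ for every value of $u$. Proposition II.2 now shows that we have an MFNE. ∎

### C. The Cost

*Proof of the upper bound in Theorem III.1(ii).* Consider any MFNE of this policy that satisfies (D1)–(D3). The running costs of the guidelines and of vaccination total $O(1/T)$.

If the realized coverage is $z$, the number of doses is at most $V\tau+Y_\xi z$. By Lemma IV.1(b), total spending is at most
$$
m^v\,y(\xi/\sqrt T)\,z+o(1).
$$
Without a win, this is $y_fb_*+o(1)<b_0$, so there is no penalty in $J^0$. With a first win at draw $l$, the penalty is at most $P(y^l,z_l)+o(1)$. That event has probability at most $\pi_l$.

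Lemma IV.1(a), (15) and (16) now give
$$
\sqrt T\,J^0\le\int_0^{s_f}\Big[K^pi^2+\mu\big(\kappa(y(s))+\varepsilon\big)\Big]ds+o(1)
=\int_{y_f}^1\Big[K^p\varphi+\frac{\mu(\kappa+\varepsilon)}\varphi\Big]dy+o(1). \tag{19}
$$
Let $T\to\infty$. Then let $\varphi$ tend uniformly to $\sqrt{\mu(\kappa+\varepsilon)/K^p}$, and let $\varepsilon\to0$. The right side tends to $\Gamma$. ∎

By (16), the campaign is extended with probability $O(T^{-1/2})$. On all other paths, spending stays below $b_0$.

### D. All Equilibria

**Proposition IV.3.** *If $\beta/\sqrt T\to\infty$, then every MFNE of the policy in Proposition IV.2 satisfies (D1)–(D3), uniformly.*

The proof, in Appendix C, shows that agents isolate so nearly completely that $D$ is determined by the policy up to $o(d_*)$.

The policy has an MFNE by Proposition IV.2, and (19) now applies to all of its MFNEs. This proves the upper bound in (iii) and completes the proof of Theorem III.1. ∎

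## V. Conclusions and Future Directions

In the regime of Theorem III.1, the deterministic model of [1] is not the small-noise limit of its stochastic version. A government restricted to deterministic policies cannot make its cost vanish with a budget below $b_*$. One that can commit to policies contingent on budget shocks can do so with any positive budget, at cost $(\Gamma+o(1))/\sqrt T$.

The optimal policy spreads infections over time, and a positive fraction of the population is still infected. The objective of [1] also omits the agents' isolation costs, so the result is not a welfare comparison.

Several questions remain. We have not treated the boundary cases $b_0=b_*$ and $c=\bar z/\nu$, nor computed the limit of the deterministic value. We do not know whether part (iii) holds for $\log T\ll\beta\lesssim\sqrt T$. Finally, the policy relies on honoring a rare and expensive promise, so the case of limited commitment is of particular interest.

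## Appendix A. Proof of Lemma III.3

**Step 1: the weight.** Put $a=(\beta\log T)^{-1/2}$, so that $a\beta\to\infty$ and $a\log T\to0$. Define
$$
g_T(y)=g(y)+a\Big(e^{-(y_0-y)_+/a}-e^{-(y_0-y_-)/a}\Big)_+,\qquad f=g_T^2 .
$$
Then $f$ is nondecreasing and piecewise $C^1$. It vanishes on $[0,y_-]$ and satisfies $g^2\le f\le g^2+o(1)$.

For large $T$ we have $e^{-(y_0-y_-)/a}\le T^{-2}$. Checking $y<y_0$ and $y>y_0$ separately gives $g_T'\le C\min\{1,(g_T+T^{-2})/a\}$. Hence
$$
f+f'\le C\sqrt f,\qquad f+f'\le\phi:=C\min\Big\{1,\frac{f+T^{-2}}a\Big\}\mathbf 1_{\{y>y_-\}}. \tag{20}
$$

**Step 2: the incentive inequality.** By (4),
$$
d(nD)=d(nw)+nh\,dt+dM
$$
for a bounded martingale $M$. Moreover $D_0\ge0$ and $D_T=0$. Since $\alpha>0$ forces $k<2$, we also have $nD|\dot Y|=S\alpha k\le2\alpha$. The product rule for $f(Y)nD$ therefore gives
$$
\mathbb E\int_0^Tf(Y)\big(d(nw)+n\,dt\big)\le\mathbb E\int_0^T\big[f(Y)(1-h)+2f'(Y)\alpha\big]dt . \tag{21}
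$$

**Step 3: the right side of (21).** We have $1-h\le2(1-\lambda^{\mathsf S})+\alpha$ and $\alpha\le\alpha\lambda^{\mathsf I}+(1-\lambda^{\mathsf I})$. So the integrand is at most
$$
2(f+f')(Y)\big[(1-\lambda^{\mathsf S})+(1-\lambda^{\mathsf I})+\alpha\lambda^{\mathsf I}\big].
$$
Let $\varepsilon'=\varepsilon e^{-\nu}/2$. By (20) and Young's inequality, the first two terms contribute at most $\varepsilon'\int_0^T f(Y)\,dt+C_\varepsilon\Lambda$.

For the third term, note that $\phi(Y_t)$ is bounded and nonincreasing in $t$. Each of its superlevel sets at a positive level is an interval starting at $0$, on which $S\ge e^{-\nu}y_-$. Apply (6) on each such interval and integrate over the levels:
$$
\int_0^T\phi(Y)\alpha\lambda^{\mathsf I}dt\le\frac C\beta\Big(\int_0^T\phi(Y)\,dt+\log T\Big)\le\frac C{a\beta}\int_0^Tf(Y)\,dt+o(1).
$$
Finally, $\int_0^Tf(Y)\,dt\le e^\nu\mathcal A+Tf(\hat Y)$. The right side of (21) is thus at most
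$$
\big(\tfrac\varepsilon2+o(1)\big)\,\mathbb E\big[\mathcal A+Tf(\hat Y)\big]+C_\varepsilon\mathbb E\Lambda+o(1).
$$

**Step 4: the left side of (21).** On $[0,T_1]$,
$$
d(nw)+n\,dt=n(1-vw+\dot w)\,dt\ge(\mu-o(1))\,n\,dt .
$$
On this interval, split $f(Y)$ into $f(Y)-f(\hat Y)$ and $f(\hat Y)$. On $[T_1,T]$, use $0\le f(Y)\le f(\hat Y)$ and $d(nw)\le0$. The integral on the left of (21) is then at least
$$
(\mu-o(1))\mathcal A+f(\hat Y)\Big(\int_0^{T_1}n\,dt-w_0\Big).
$$
On $[0,T_1]$ we have $n_t\ge\max\{e^{-Vt},1-\hat z\}$, so $\int_0^{T_1}n\,dt\ge TU(\hat z)-\sqrt T$. Also $w_0\le cT$. Combining these bounds with Step 3 gives (11). ∎

## Appendix B. Proof of Lemma IV.1

We have $\dot I=-I$ on $\mathcal N$, and also whenever $\beta ID\ge2$.

**(a)** Choose $\varepsilon_T\to0$ with $D\ge(1-\varepsilon_T)d$ in (D1), and put
$$
\bar I_t=\frac2{\beta(1-\varepsilon_T)d_t}=\frac{i(t/\sqrt T)}{(1-\varepsilon_T)\sqrt T}.
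$$
Then $I_0\le\bar I_0$ and $|(\log\bar I)'|<1$, so $I\le\bar I$ on $[0,\xi]$. On this interval $n=1-o(1)$, and (5) gives
$$
Y_t=1-\int_0^tI+o(1)\ge y(t/\sqrt T)-o(1). \tag{22}
$$

On $[\xi,T_2]$, condition (D2) shows that $\dot I=-I$ whenever $I$ exceeds
$$
\tilde I_t=\frac C{\sqrt T+\beta(t-\xi)}+\frac CT\mathbf 1_{\{t\ge T_1\}} .
$$
Enlarge $C$ so that $I_\xi\le\tilde I_\xi$. Consider the last time in $[\xi,t]$ at which $I\le\tilde I$. Whether it falls in the first or the second half of that interval, we obtain
$$
I_t\le Ce^{-(t-\xi)/2}/\sqrt T+2\tilde I_t .
$$
On $[T_2,T]$ we have $I\le eI_{T_2}$. Consequently, after $\xi$,
$$
I\le C/\sqrt T,\qquad\int_\xi^TI\le C/\sqrt T+C(\log T)/\beta=o(1).
$$
Thus $\int_\xi^TI^2=o(T^{-1/2})$, and by (5), $Y$ falls by only $o(1)$ after $\xi$. Together with $I\le\bar I$ and (22), this proves both claims. The estimates up to time $t$ use the hypotheses only up to time $t$.

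**(b)** By (22) and (6), $\int_0^\xi\alpha=o(\sqrt T)$. Outside $\mathcal N$ we have $I\ge2(1-\alpha)/(\beta D)$. With (D3), this gives
$$
\int_0^\xi I\ge\int_0^{\xi/\sqrt T}i-o(1).
$$
Now use (22).

**(c)** Outside $\mathcal N$, the inequality $I\le1/(C\beta T)$ implies $\alpha\ge1/2$, and then $\dot I>0$. Hence
$$
I\ge e^{-|\mathcal N|}\min\{1/T,\,1/(C\beta T)\}.
$$
Since $\beta\le T^A$, this is the first claim. The second follows from (6). ∎

## Appendix C. Proof of Proposition IV.3

**Step 1: a pathwise estimate.** Consider a path of any MFNE of the policy, with $S\ge\underline s$. Let $F\ge T^{-C}$ be a piecewise absolutely continuous function on $[0,T_2]$. Suppose that $F\le D$ outside $\mathcal N$, and that $\log F$ has total variation at most $C\log T$. We claim that
$$
\int_t^T(1-h)\,ds\le o(d_*)+\frac C\beta\int_{[t,T_2]\setminus\mathcal N}\frac{D-F}F\,ds . \tag{23}
$$

Put
$$
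x=\log\frac2{\beta IF},\qquad j=(1-e^{-x})_+,\qquad G(x)=\int_0^{x_+}(1-e^{-q})\,dq .
$$
Then $\alpha\le j$. Outside $\mathcal N$ we also have $j\le\alpha+(D-F)/F$, because $j>0$ implies $\beta I/2<1/F$.

The function $G$ is $1$-Lipschitz, with $G'(x)=j$, and
$$
dx=(1-\beta S\alpha)\,dt-d\log F .
$$
By Lemma IV.1(c), $0\le G(x)\le C\log T$. Integrating $dG(x)$ over $[t,T_2]$ gives
$$
\beta\underline s\int_t^{T_2}\alpha^2\le C\log T+\int_t^{T_2}j\le C\log T+\frac{CT}\beta+\int_{[t,T_2]\setminus\mathcal N}\frac{D-F}F .
$$
Now $1-h\le\alpha^2+\mathbf 1_{\mathcal N}$ and $T-T_2=1/\beta$. Since $\beta\gg\sqrt T$, we have $(\log T)/\beta+T/\beta^2=o(d_*)$. This proves (23).

**Step 2: the constructed equilibrium.** Let $D^\circ$ and $h^\circ$ belong to the MFNE of Proposition IV.2. With the constant of (18), set
$$
F^\circ=d-C(\log T)/\beta\ \text{ on }[0,\xi),\qquad F^\circ=D^\circ\ \text{ on }[\xi,T_2].
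$$
Then $d_*/C\le F^\circ\le CT$. The variation of $\log F^\circ$ is $O(\log T)$, for the following reasons.

- Before $\xi$ it is $O(1)$, and the jump at $\xi$ is $O(\log T)$.
- On $[\xi,T_1]$ we have $|\dot D^\circ|\le C$ and $D^\circ\ge(d_*+t-\xi)/C$.
- On $[T_1,T_2]$ we have $|\dot D^\circ|\le C+|\dot w|$ and $D^\circ\ge w/2$.

Outside $\mathcal N$, the ratio $(D^\circ-F^\circ)/F^\circ$ is $O((\log T)/\sqrt T)$ before $\xi$, and zero afterwards. By (23), there is a deterministic $r=o(d_*)$ such that $\int_0^T(1-h^\circ)\le r$ on every path.

**Step 3: any other equilibrium.** Let $D$ and $h$ belong to an arbitrary MFNE of the same policy. Put $R_t=\mathbb E_t\int_t^T(1-h)\,ds$. By (4),
$$
D_t-D_t^\circ=\mathbb E_t\int_t^T\frac{n_s}{n_t}(h_s^\circ-h_s)\,ds\in[-r,R_t]. \tag{24}
$$
So $D$ satisfies (D1) and (D2), and $S\ge\underline s$ by Lemma IV.1(a).

Apply (23) with $F=F^\circ-r$. Since $F\ge F^\circ/2$, the variation of $\log F$ is still $O(\log T)$. Outside $\mathcal N$ we have $0\le D-F\le R+o(d_*)$.

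Moreover $F\ge\underline F$, where $\underline F$ is the deterministic function equal to $(d_*+(t-\tau)_+)/C$ on $[0,T_1]$ and to $T/(C\beta)$ on $(T_1,T_2]$. It satisfies $\int_0^{T_2}dt/(\beta\underline F_t)\le C$. Taking conditional expectations in (23) gives, for $t\le T_2$,
$$
R_t\le o(d_*)+C\,\mathbb E_t\int_t^{T_2}\frac{R_s}{\beta\underline F_s}\,ds .
$$
Since $R$ is bounded, iterating this inequality yields $R=o(d_*)$ uniformly. By (24), $D=D^\circ+o(d_*)$, and (D3) follows. ∎
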